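# Does a Better Proxy Cost Robustness? Relative Gradient Errors under Similarity and the Limit of Single-Loop Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust aggregation turns Byzantine distributed optimization into optimization with a relative gradient error $\alpha$. A server can save communication by using a proxy loss whose Hessian is within $\Delta$ of the true one. The known accelerated guarantee for an $L$-smooth, $\mu$-strongly convex loss requires $\alpha\lesssim\Delta^2/L^2$, so a better proxy tolerates less error. We show that this condition is necessary for the existing algorithm but not for the problem.

The non-accelerated proxy method converges for every $\alpha<1$. Moving one query point of the extra-gradient method gives the accelerated rate and the optimal asymptotic error for all $\alpha\lesssim\sqrt{\mu/\Delta}$, whatever $L$ is. We then prove that this threshold is optimal among linear single-loop methods with constant coefficients, unrestricted memory and **any fixed number of oracle calls per iteration**. Polynomially above the threshold, all these methods are polynomially slower, while two nested loops can still accelerate up to a logarithm.

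## 1 Introduction

Two tools are commonly used against the two main difficulties of distributed learning. Robust aggregation limits the influence of Byzantine clients [AFG+23]. Optimization under similarity reduces the number of communication rounds, by letting the server work on a cheap proxy of the global loss [SSZ14, KBB+22, WMB23].

Gaucher, Dieuleveut and Hendrikx [GDH26] combined them through inexact gradient oracles. They analyze a proximal method, PIGS, and an accelerated extra-gradient method. Both replace the condition number $\kappa=L/\mu$ by $\chi=\Delta/\mu$ in the rate. However, $L$ remains in the tolerated error: the two analyses need $\alpha\lesssim\kappa^{-2}$ and $\alpha\lesssim\Delta^2/L^2$, respectively. These conditions are most severe when $\Delta\ll L$, which is when a proxy is useful. We therefore ask:

> How much relative error can optimization under similarity tolerate?

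Without a proxy, $O((\sqrt\kappa+\alpha\kappa)\log(1/\varepsilon))$ calls are known to suffice [GDH26, VTG26, TPKO26]. The lower bound of Vasin and Gasnikov [VG26] covers all linear-span methods, but excludes acceleration only when $\sqrt\alpha\log\kappa\to\infty$. It does not explain the threshold $\kappa^{-1/2}$ shared by those upper bounds.

### Contributions and outline

**Gradient descent under similarity.** In Section 3 we show that PIGS, with a suitable step size, tolerates every $\alpha<1$. No method tolerates $\alpha=1$.

**Acceleration.** In Section 4 we give a method with two oracle calls per iteration and complexity $O((\sqrt\chi+\alpha\chi)\log(1/\varepsilon))$, with no smoothness assumption on the loss. Under pairwise Hessian similarity, it accelerates at the Byzantine fraction for which [GDH26] obtain the non-accelerated rate.

**Optimality.** In Section 5 we show that the threshold $\chi^{-1/2}$ cannot be improved by single-loop methods. The methods above make two calls per iteration, so the usual one-call model [LRP16] does not describe them. Our bound allows any fixed number of calls, at unrelated points.

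| Method | Calls per digit | Condition on $\alpha$ | Tolerated $f/n$ |
|---|---|---|---|
| PIGS [GDH26] | $\chi$ | $\alpha\lesssim\kappa^{-2}$ | $\chi^{-2}$ |
| PIGS (Theorem 3.1) | $\chi$ | any fixed $\alpha<1$ | $\chi^{-2}$ |
| Extra-gradient [GDH26] | $\sqrt\chi$ | $\alpha\lesssim\min(\chi^{-1/2},\Delta^2/L^2)$ | $\kappa^{-2}$ |
| Algorithm 1 (Theorem 4.1) | $\sqrt\chi$ | $\alpha\lesssim\chi^{-1/2}$ | $\chi^{-2}$ |
| Any single-loop method (Theorem 5.2) | $\sqrt\chi$ | only if $\alpha\lesssim\chi^{-1/2}$ | |

*Table 1. Constants are omitted. The last column is the fraction of Byzantine clients under pairwise Hessian similarity.*

**Notations.** Norms are Euclidean. "Calls per digit" is the factor multiplying $\log(1/\varepsilon)$ in the oracle complexity.

## 2 Setting

### 2.1 Inexact Oracles and Proxies

The loss $\mathcal L$ is differentiable and $\mu$-strongly convex, with minimizer $x^*$ and minimum $\mathcal L^*$. The server knows a proxy $\hat{\mathcal L}$ such that $\nabla(\mathcal L-\hat{\mathcal L})$ is $\Delta$-Lipschitz, with $\Delta\ge\mu$. We assume that $\mathcal L$ is $L$-smooth only where $L$ appears.

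**Definition 2.1.** An oracle $\tilde\nabla\mathcal L(x)=\nabla\mathcal L(x)+e(x)$ is *$(\zeta^2,\alpha,\gamma)$-inexact* if every answer satisfies
$$\|e(x)\|^2\le\zeta^2+\alpha\|\nabla\mathcal L(x)\|^2+\gamma\mu\,(\mathcal L(x)-\mathcal L^*).$$
Errors are adversarial and may change between calls.

This contains both oracles of [GDH26]. Their $(\zeta^2,\alpha)$-oracle is the case $\gamma=0$. Their error term $\beta\mu^2\|x-x^*\|^2$ is covered by $\gamma=2\beta$.

Given an oracle answer at $w$, a center $y$ and $\lambda>\Delta$, let
$$\phi(x)=\hat{\mathcal L}(x)+\langle\tilde\nabla\mathcal L(w)-\nabla\hat{\mathcal L}(w),x\rangle+\tfrac\lambda2\|x-y\|^2 .$$
We write $\mathrm{Prox}_\lambda(y;w)$ for any point $x^+$ with $\|\nabla\phi(x^+)\|\le\Delta\|x^+-w\|$, such as the minimizer of $\phi$. Computing it needs no communication.

### 2.2 Why Extrapolation Is Fragile

The extra-gradient method of [GDH26] queries an extrapolated point, where the gradient can be of order $L$ times the displacement. The proxy cancels most of this gradient, but it cannot cancel the accompanying error.

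**Proposition 2.2.** *Let $600\Delta/L\le\sqrt\alpha<1/4$. Algorithm 3 of [GDH26], with the parameters of their Theorem 4.1, is unstable on $\mathcal L(x)=\hat{\mathcal L}(x)=Lx^2/2$ with the oracle $(1+\sqrt\alpha)\nabla\mathcal L$.*

The proofs for Sections 2–4 are in Appendix A.

## 3 Gradient Descent under Similarity

PIGS is the iteration $x_{k+1}=\mathrm{Prox}_\lambda(x_k;x_k)$.

**Theorem 3.1.** *Let $a=1-\alpha-\gamma/2>0$ and $\lambda=\Delta\sqrt{8/a}$. Then PIGS satisfies*
$$\mathcal L(x_K)-\mathcal L^*\le\Big(1+\frac{a^{3/2}}{12\chi}\Big)^{-K}\Big(\mathcal L(x_0)-\mathcal L^*+\frac{\|\nabla\mathcal L(x_0)\|^2}{\Delta}\Big)+\frac{4\zeta^2}{a\mu}.$$

The range $\alpha<1$ is optimal, because at $\alpha=1$ the oracle may always answer zero.

## 4 An Accelerated Method with a Damped Predictor

### 4.1 General Inexact Algorithm

We keep the extra-gradient structure of [KBB+22, GDH26] and add one proximal step, which reuses the previous oracle answer.

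> **Algorithm 1: Extra-gradient with a damped predictor**
>
> **Parameters:** $\lambda=32\Delta$, $\ \omega=\max\big(256\alpha,\frac1{16\sqrt\chi}\big)$, $\ \tau=\frac1{256\chi\omega}$.
>
> Set $z_0=x_0$ and query $x_0$. For $k=0,1,\dots$:
>
> 1. $y_k=(1-\tau)x_k+\tau z_k$.
> 2. $w_k=\mathrm{Prox}_{\lambda/\sqrt\omega}(y_k;x_k)$. Query $w_k$.
> 3. $x_{k+1}=\mathrm{Prox}_\lambda(y_k;w_k)$. Query $x_{k+1}$.
> 4. $z_{k+1}=(1-\omega)z_k+\omega\big(x_{k+1}-\tilde\nabla\mathcal L(x_{k+1})/\mu\big)$.

The weight $\lambda/\sqrt\omega$ in line 2 balances two errors. A larger weight would leave a large gradient at $w_k$. A smaller one would let the outdated answer at $x_k$ pull $w_k$ too far from $y_k$.

**Theorem 4.1.** *Let $\alpha\le1/512$ and $\gamma\le1/32$, and put $R_0=3(\mathcal L(x_0)-\mathcal L^*)+\|e(x_0)\|^2/\Delta$. Algorithm 1 satisfies*
$$\mathcal L(x_K)-\mathcal L^*\le\Big(1-\frac\tau7\Big)^KR_0+\frac{54\,\zeta^2}{\mu},\qquad\frac1\tau=O(\sqrt\chi+\alpha\chi).$$

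Acceleration thus holds for $\alpha\lesssim\sqrt{\mu/\Delta}$, a tolerance that grows as the proxy improves. The term $\gamma$ does not slow the method. Without a proxy, a similar property is known for errors proportional to $\mu\|x-x^*\|$, using restarts [JLST21].

### 4.2 Focus on the Byzantine Setting

Let $\mathcal L$ be the average of the convex losses $\mathcal L_i$, $i\in\mathcal H$, of $n-f$ honest clients. An $(f,\nu)$-robust aggregator [AFG+23] gives, in one round, an oracle with
$$\|e(x)\|^2\le\nu V(x),\qquad V(x)=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\|\nabla\mathcal L_i(x)-\nabla\mathcal L(x)\|^2 .$$
One can take $\nu=O(f/n)$ when $f\le n/4$.

**Corollary 4.2.** *The error $O(\nu G^2/\mu)+\varepsilon$ is reached in the following numbers of rounds per digit.*

1. *Suppose $V\le G^2+B^2\|\nabla\mathcal L\|^2$. PIGS needs $O(\chi)$ if $\nu B^2\le1/2$. Algorithm 1 needs $O(\sqrt\chi+\nu B^2\chi)$ if $\nu B^2\le1/512$.*
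2. *Suppose the honest Hessians are pairwise within $\Delta$, and $\hat{\mathcal L}$ is a trusted client's loss. Let $G^2=\frac2{|\mathcal H|}\sum_i\|\nabla\mathcal L_i(x^*)\|^2$. Algorithm 1 needs $O(\sqrt\chi)$ if $\nu\le\chi^{-2}/128$.*

*Proof.* In the first case the oracle is $(\nu G^2,\nu B^2,0)$-inexact. In the second, $V(x)\le G^2+2\Delta^2\|x-x^*\|^2$ by [GDH26, Proposition 3.5], so it is $(\nu G^2,0,4\nu\chi^2)$-inexact. Apply Theorems 3.1 and 4.1. ∎

Under $(G,B)$-heterogeneity, an error of order $fG^2/(n\mu)$ is unavoidable, and $f/n<1/(2+B^2)$ is necessary [AGG+23]. So PIGS has the optimal error and breakdown point, up to constants.

## 5 The Limit of Single-Loop Acceleration

### 5.1 Lower Bound

A method for the similarity setting must handle $\hat{\mathcal L}=0$ and $L=\Delta$. On these instances $\kappa=\chi$, and exact proximal steps are linear.

**Definition 5.1.** A *single-loop method with $q$ calls* stores finitely many vectors, collected in $\xi_s$. At its $s$-th call it computes
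$$x_s=O_s\xi_s,\qquad\xi_{s+1}=A_s\xi_s+B_s\tilde\nabla\mathcal L(x_s).$$
The real matrices $A_s,B_s,O_s$ form linear combinations of vectors and are $q$-periodic in $s$. Their sizes and entries may depend arbitrarily on $\mu,L,\alpha$.

The method has *rate $\rho\in(0,1)$ at level $\alpha$* if
$$\limsup_{s\to\infty}\|x_s-x^*\|^{2/s}\le1-\rho$$
for every $L$-smooth, $\mu$-strongly convex loss on the Hilbert space $\ell_2$, every $(0,\alpha,0)$-inexact oracle and every initial state.

The class contains gradient descent, constant-momentum methods, the extra-gradient method of [GDH26] and Algorithm 1. The last has $q=2$ and rate $\Omega(\tau)$; see Appendix A.2.

**Theorem 5.2.** *Let $\kappa\ge3$ and $0<\alpha\le1$. A single-loop method with $q$ calls and rate $\rho$ at level $\alpha$ satisfies*
$$\frac1\rho\ \ge\ \frac{\sqrt\kappa}{60}\,\max\big(1,\alpha\sqrt\kappa\big)^{\epsilon_q},\qquad\epsilon_q=\frac{64^{-q}}3 .$$

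Together with Theorem 4.1, this determines the threshold: **a single loop with a bounded number of calls achieves $O(\sqrt\chi)$ calls per digit if and only if $\alpha=O(\chi^{-1/2})$**, as $\chi\to\infty$. In particular, the threshold $\kappa^{-1/2}$ obtained in [GDH26] without a proxy is optimal in this class.

The proof is in Appendix B. Convergence yields a certificate made of nonnegative weights on convexity inequalities, and these weights define a periodic random walk. A nearly accelerated rate bounds a weighted count of the walk's record minima. Periodicity then forces this count to concentrate on one site, and that concentration bounds $\alpha$.

### 5.2 Beyond a Single Loop

For unrestricted methods, a proxy is worth as much as having condition number $\chi$, up to a logarithm and a constant factor in $\alpha$. This follows from a proximal-point construction in the style of [LMH18]. Let
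$$M_\ell(y)=\min_x\ \mathcal L(x)+\tfrac\ell2\|x-y\|^2 .$$
For $\ell\ge\mu$, this function is $\ell$-smooth and $\mu/2$-strongly convex, with the same minimizer and minimum as $\mathcal L$.

**Proposition 5.3.** *Let $\mu\le\ell\le\Delta\le L$, $\gamma=0$ and $0<\alpha\le2^{-10}$. With a universal constant $C$, one call to a $(C\zeta^2,C\alpha,0)$-inexact oracle for $M_\ell$ can be simulated using*
$$O\Big(\big(\sqrt{\Delta/\ell}+\alpha\Delta/\ell\big)\log(\kappa/\alpha)\Big)$$
*calls to $\tilde\nabla\mathcal L$. A simulated call at $y$ also returns $x$ with $\mathcal L(x)-\mathcal L^*\le C\big(M_\ell(y)-\mathcal L^*+\zeta^2/\mu\big)$.*

With $\ell=\Delta$, every inexact method for smooth losses transfers to the similarity setting. Lower bounds transfer by taking $\hat{\mathcal L}=0$.

Now take $\ell=\sqrt{\mu\Delta}$ and $\alpha=c\chi^{-1/4}$ for a small constant $c$, and run Algorithm 1 on $M_\ell$ with the zero proxy. This costs $O(\sqrt\chi\log(2\kappa))$ calls per digit. At the same $\alpha$, every single-loop method needs $\Omega(\chi^{1/2+\epsilon_q/4})$. The single-loop restriction in Theorem 5.2 therefore cannot be removed.

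## 6 Conclusion

A better proxy does not cost robustness. The tolerated relative error is $\alpha<1$ without acceleration, and of order $\sqrt{\mu/\Delta}$ with single-loop acceleration. Both thresholds are sharp, and neither depends on $L$.

## A Convergence Proofs

Normalize $x^*=0$ and $\mathcal L^*=0$. For $x^+=\mathrm{Prox}_\lambda(y;w)$, put $g=\nabla\mathcal L(x^+)$ and $s=\lambda(y-x^+)$. Expanding $\nabla\phi(x^+)$ and using similarity gives
$$\|g-s\|\le2\Delta\|x^+-w\|+\|e(w)\|.\tag{1}$$
As in hybrid proximal methods [MS13, KBB+22], we combine this with
$$-\langle g,y-x^+\rangle=\tfrac1{2\lambda}\big(\|g-s\|^2-\|g\|^2-\|s\|^2\big).\tag{2}$$

### A.1 Proof of Theorem 3.1

Write $x=x_k$ and $x^+=x_{k+1}$. Since $2\mu\mathcal L\le\|\nabla\mathcal L\|^2$, we have $\|e(x)\|^2\le\zeta^2+(1-a)\|\nabla\mathcal L(x)\|^2$. By (1), $\|g-s\|\le\sqrt{a/2}\,\|s\|+\|e(x)\|$. Cauchy–Schwarz then gives
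$$\|g-s\|^2\le\|s\|^2+\frac{\|e(x)\|^2}{1-a/2}\le\|s\|^2+2\zeta^2+(1-\tfrac a2)\|\nabla\mathcal L(x)\|^2 .$$
Let $\Gamma=\mathcal L+\frac{1-a/2}{2\lambda}\|\nabla\mathcal L\|^2$. Convexity and (2) yield
$$\mathcal L(x^+)+\tfrac1{2\lambda}\|g\|^2\le\Gamma(x)+\zeta^2/\lambda .$$
Apply $\|g\|^2\ge2\mu\mathcal L(x^+)$ to a fraction $a/4$ of the gradient term. Since $1-\frac a4\ge(1+\frac a4)(1-\frac a2)$ and $\mu\le\lambda$, the left side is at least $(1+\frac{a\mu}{4\lambda})\Gamma(x^+)$. Iterating proves the theorem. ∎

### A.2 Proof of Theorem 4.1

Drop the index $k$ and mark index $k+1$ by $+$. Let $g,s$ refer to line 3. Set
$$e=e(x),\qquad e^+=e(x^+),\qquad m=\lambda\tau\|z-x^+\|,\qquad E=\zeta^2+\gamma\mu\mathcal L(x^+).$$
The parameters satisfy $8\lambda\omega\tau=\mu$, $\ \tau\le\omega\le\frac12$ and $\mu/(\lambda\sqrt\omega)\le\frac18$.

**Lemma A.1.** *With $X=\|s\|^2+\omega m^2+\|e\|^2+\|g\|^2$, we have $\|g-s\|^2\le X/4+2E$.*

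*Proof.* Let $p=\nabla\mathcal L(w)+\frac\lambda{\sqrt\omega}(w-y)$ and $Q=\sqrt\omega(\|p\|+\|g\|)+\|s\|$. Then
$$\sqrt\omega\,(\nabla\mathcal L(w)-g)+\lambda(w-x^+)=\sqrt\omega\,(p-g)+s .$$
By convexity, the two terms on the left have a nonnegative inner product. Each therefore has norm at most $Q$, so
$$\lambda\|w-x^+\|\le Q,\qquad\sqrt\omega\,\|\nabla\mathcal L(w)\|\le2Q.\tag{3}$$
Line 1 gives $\lambda\|x-x^+\|\le2(\|s\|+m)$. Applying (1) to line 2 gives $\|p\|\le\frac1{16}(Q+2\|s\|+2m)+\|e\|$. Hence
$$\tfrac{15}{16}Q\le\tfrac98\|s\|+\tfrac18\sqrt\omega\,m+\|e\|+\|g\|,$$
and $Q^2\le4X$ by Cauchy–Schwarz.

Convexity and (3) give $\mathcal L(w)\le\mathcal L(x^+)+2Q^2/(\lambda\sqrt\omega)$. Thus
$$\|e(w)\|^2\le E+\Big(\frac{4\alpha}\omega+\frac{2\gamma\mu}{\lambda\sqrt\omega}\Big)Q^2\le E+\tfrac3{128}Q^2 .$$
Finally, (1) gives $\|g-s\|^2\le\frac1{128}Q^2+2\|e(w)\|^2\le\frac7{128}Q^2+2E$. ∎

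Young's inequality applied to line 4 gives
$$(1-\tfrac\omega2)\|z^+\|^2\le\big\|(1-\omega)z+\omega x^+-\tfrac\omega\mu g\big\|^2+\tfrac{2\omega}{\mu^2}\|e^+\|^2 .$$
Expand the square and use $\frac\mu2\|x^+\|^2-\langle g,x^+\rangle\le-\mathcal L(x^+)$:
$$\begin{aligned}\mathcal L(x^+)+\tfrac{\mu(1-\omega/2)}{2\omega}\|z^+\|^2\le{}&(1-\omega)\Big[\tfrac\mu{2\omega}\|z\|^2-\tfrac\mu2\|z-x^+\|^2-\langle g,z-x^+\rangle\Big]\\&+\tfrac\omega{2\mu}\|g\|^2+\tfrac1\mu\|e^+\|^2 .\end{aligned}$$
Multiply by $\tau/(1-\omega)\in[\tau,2\tau]$. Add $1-\tau$ times the inequality $\mathcal L(x^+)\le\mathcal L(x)-\langle g,x-x^+\rangle$. The inner products combine into (2). With $Z=\frac{\mu\tau}{2\omega}\|z\|^2$, we obtain
$$\begin{aligned}\mathcal L(x^+)+(1+\tfrac\omega2)Z^+\le{}&(1-\tau)\mathcal L(x)+Z\\&+\tfrac1{2\lambda}\Big[\|g-s\|^2-\tfrac34\|g\|^2-\|s\|^2-8\omega m^2+\tfrac1{2\omega}\|e^+\|^2\Big].\end{aligned}$$
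Define $\Gamma=\mathcal L(x)+(1+\frac\omega2)Z+\frac1{4\lambda}\|e\|^2$. Use Lemma A.1 and $\|e^+\|^2/\omega\le E/\omega+\|g\|^2/256$ to get
$$\Gamma^+\le(1-\tau)\mathcal L(x)+Z+\frac{\|e\|^2}{8\lambda}+\frac E{\lambda\omega}\le\Big(1-\frac{2\tau}5\Big)\Gamma+\frac{8\tau\zeta^2}\mu+\frac\tau4\Gamma^+ .$$
This recursion has ratio at most $1-\tau/7$ and fixed point $160\zeta^2/(3\mu)$. Since $\Gamma_0\le R_0$, the theorem follows. ∎

The recursion holds in any Hilbert space and uses no bound on the initially stored error, so it covers every initial state. For smooth $\mathcal L$ we also have $X=O(\Gamma+\Gamma^+)$. When $\zeta=0$, (3) then shows that $w_k$ converges at the same rate as $x_k$, as Definition 5.1 requires.

### A.3 Proof of Proposition 2.2

Here $\theta,\eta,\tau$ are the parameters of [GDH26]. They satisfy $\theta=1/(2\sqrt2\Delta)$, $\eta\tau=\theta/24$ and $\eta\mu\le1/2$. Put $\delta=\sqrt\alpha$, so that $\delta\theta L\ge200$. Their iteration becomes
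$$x_f^+=-\varphi\,(\tau x+(1-\tau)x_f),\qquad x^+=(1-\eta\mu)x-\eta((1+\delta)L-\mu)x_f^+,$$
where $\varphi=\frac{\delta\theta L-1}{\theta L+1}\ge\delta/2$. The trace of this $2\times2$ map is at least $\frac12+\frac\delta2(\frac{\theta L}{48}-1)>2$. It therefore has an eigenvalue outside the unit disk. ∎

### A.4 Proof of Proposition 5.3

Add $\frac\ell2\|\cdot-y\|^2$ to the loss and to the proxy. Call the new loss $F$ and its minimizer $\bar x$. Then
$$\bar g:=\nabla M_\ell(y)=\ell(y-\bar x)=\nabla\mathcal L(\bar x).$$
Monotonicity of $\nabla\mathcal L$ gives $\|\nabla\mathcal L(x)-\bar g\|\le\|\nabla F(x)\|$. The induced oracle for $F$ is therefore $(\zeta^2+2\alpha\|\bar g\|^2,2\alpha,0)$-inexact.

Run Algorithm 1 on $F$ from $y$, with strong convexity parameter $\ell$. Since $\|\nabla F(y)\|\le2\kappa\|\bar g\|$, we have $R_0=O((\zeta^2+\kappa^2\|\bar g\|^2)/\ell)$. After the stated number of calls, the output $x$ satisfies
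$$\|\ell(y-x)-\bar g\|^2\le2\ell\,(F(x)-M_\ell(y))=O(\zeta^2+\alpha\|\bar g\|^2).$$
So $\ell(y-x)$ is the required answer. The last claim follows from $\mathcal L\le F$ and $\|\bar g\|^2\le2\ell M_\ell(y)$. ∎

## B Proof of Theorem 5.2

Fix $r\in(0,1)$ with $1-r^2=\rho/2$. Let $\mathcal X$ be the Hilbert space of real sequences on $\mathbb Z$ with $\sum_sr^{-2s}v_s^2<\infty$.

### B.1 Convergence Yields a Certificate

This step follows the duality principle behind the exactness of Zames–Falb multipliers [KS22]. It uses convex interpolation [THG17], and a self-similar version of the cycles of [GTD23].

Write the oracle answers as $\mu x_s+p_s$. The response of the method to the inputs $p_t$ is linear:
$$\mu x_s=-\sum_{t<s}C_{st}\,p_t,\qquad C_{s+q,t+q}=C_{st}.\tag{4}$$
Convergence on $\frac\mu2\|x\|^2$ gives $|C_{st}|=O(r_1^{s-t})$ for some $r_1<r$. Convergence on $\frac\mu2\|x\|^2+\langle p,x\rangle$ gives $\sum_{t<s}C_{st}=1$.

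For two-sided inputs with $\|p_t\|=O(r^t)$, the series (4) converges. For $s\ge0$ it describes a run from some initial state. Indeed, this is true when the past is truncated, and the responses to initial states form a closed set because the memory is finite.

Given two-sided sequences $v,e$, define $x$ by (4) with $p=v+e$, and put
$$u=(L-\mu)x-v .$$

**Lemma B.1.** *There are weights $T_s\ge0$ and a banded matrix $\Pi$, indexed by $\mathbb Z$, such that:*

1. *$T_{s+q}=r^{-2q}T_s$ and $\Pi_{s+q,t+q}=r^{-2q}\Pi_{st}$;*
2. *off-diagonal entries of $\Pi$ are nonpositive, and all row and column sums are positive;*
3. *for all $v,e\in\mathcal X$, writing $\|v\|_T^2=\sum_sT_sv_s^2$,*
$$\sum_{s,t}v_s\Pi_{st}u_t+\alpha\|v\|_T^2\le\|e\|_T^2.\tag{5}$$

*Proof.* Consider $\ell_2$-valued sequences $v,e$ whose mutual inner products are multiplied by $r^{2q}$ when both indices increase by $q$. Normalize them by $\sum_{s=1}^qr^{-2s}(\|v_s\|^2+\|e_s\|^2)=1$. Their Gram kernels form a convex set $\mathcal K$, compact under pointwise convergence. Each $\langle v_s,u_t\rangle$ is linear and continuous on $\mathcal K$.

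Let $\psi$ be a real sequence with $\psi_{s+q}=r^{2q}\psi_s$, and put $\varphi_s=\langle v_s,u_s\rangle-\psi_s$. We claim that the following system has no solution:
$$\psi_s\ge0,\quad\varphi_s\ge0,\quad\psi_s+\varphi_t-\langle v_s,u_t\rangle\ge0\ \ (s\ne t),\quad\alpha\|v_s\|^2-\|e_s\|^2\ge0.\tag{6}$$

Suppose it has one, and let $\Phi(u)=\sup_{s\ge0}(\langle v_s,u\rangle-\psi_s)$. Then $\Phi\ge0=\Phi(0)$, and $v_t\in\partial\Phi(u_t)$ for $t\ge0$. The Moreau envelope $\Psi$ of $\Phi$ is $1$-smooth, with $\nabla\Psi(u_t+v_t)=v_t$. Hence
$$\mathcal L(x)=\tfrac\mu2\|x\|^2+\frac{\Psi((L-\mu)x)}{L-\mu}$$
is an admissible loss, minimized at $0$, with $\nabla\mathcal L(x_t)=\mu x_t+v_t$. Monotonicity gives $\langle v_t,x_t\rangle\ge0$, so $\|\nabla\mathcal L(x_t)\|\ge\|v_t\|$ and the errors $e_t$ are admissible. Some $v_t$ is nonzero, and then so is $x_t$. But $\|x_{t+q}\|=r^q\|x_t\|$, which contradicts the rate.

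The first two constraints bound $\psi$. By compactness, some finite subsystem of (6) is already infeasible. Its values at $\psi=0$ form a compact convex set. This set misses the polyhedral cone generated by the nonnegative orthant and the variations of $\psi$.

Strict separation gives nonnegative multipliers $m_s,m'_s,\Lambda_{st},T_s$ for the four families in (6). Their weighted sum is independent of $\psi$ and uniformly negative on $\mathcal K$. Extend them to all indices with the factor $r^{-2q}$ per period. We may add $\varepsilon r^{-2s}$ to both $m_s$ and $m'_s$, for small $\varepsilon>0$, so that these are positive.

Independence of $\psi$ means that
$$m_s+\sum_t\Lambda_{st}=m'_s+\sum_t\Lambda_{ts}=:\Pi_{ss}.$$
Set $\Pi_{st}=-\Lambda_{st}$ for $s\ne t$. Properties 1 and 2 hold, and the weighted sum is
$$\sum_{s=1}^q\Big[\langle v_s,(\Pi u)_s\rangle+T_s\big(\alpha\|v_s\|^2-\|e_s\|^2\big)\Big]\le0 .$$
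For real $v,e\in\mathcal X$, apply this to the vectors $(r^{-nq}v_{s+nq})_{n\in\mathbb Z}$ and $(r^{-nq}e_{s+nq})_{n\in\mathbb Z}$. This gives (5). ∎

### B.2 Testing the Certificate

Let $\mathcal E(v,u)=\sum v_s\Pi_{st}u_t$. This form is bounded on $\mathcal X$. It is also coercive, since
$$\mathcal E(v):=\mathcal E(v,v)=\tfrac12\sum\Lambda_{st}(v_s-v_t)^2+\tfrac12\sum(m_s+m'_s)v_s^2 .$$

We use the following *maximum principle*. If $v\in\mathcal X$ satisfies $\Pi^\top v\le0$ on a set, and $v\le c$ outside it for some $c\ge0$, then $v\le c$ everywhere. Indeed, $w=(v-c)^+$ satisfies $0\ge\mathcal E(v,w)\ge\mathcal E(w)$. The same holds with $\Pi$ in place of $\Pi^\top$.

Call $v\in\mathcal X$ *$t$-harmonic* if $(\Pi^\top v)_s=0$ for all $s>t$. By Lax–Milgram, values on $(-\infty,t]$ have a unique $t$-harmonic extension. Define:

- $b_t$, the extension of the indicator of $t$;
- $h_t$, the extension of the constant $1$;
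- $b_t^*$ and $h_t^*$, the same extensions with $\Pi$ in place of $\Pi^\top$.

All four take values in $[0,1]$. Moreover $b_t^*\le h_t^*$ and $\Pi h_t^*\ge0$. For harmonic $v$, put $\sigma(v)=\sum_s(\Pi^\top v)_s$, and let
$$D_t=\mathcal E(b_t),\qquad\Sigma_t=\mathcal E(h_t),\qquad c_t=\sqrt{\Sigma_t/D_t}.$$
Evaluating $\mathcal E(b_t,b_t^*)$ and $\mathcal E(h_t,h_t^*)$ in two ways gives
$$D_t=(\Pi^\top b_t)_t=(\Pi b_t^*)_t,\qquad\Sigma_t=\sigma(h_t)=\sum_s(\Pi h_t^*)_s.\tag{7}$$
The sequences $c_t$ and $r^{2t}\Sigma_t$ are $q$-periodic.

Let $v$ be $t$-harmonic and $a\in\mathbb R$. In (5), take $e_s=-a-v_s$ for $s<t$, and $e_s=0$ otherwise. By (4), $u_s=(\kappa-1)a-v_s$ for $s\le t$. Later values of $u$ do not contribute to $\mathcal E(v,u)$. Hence
$$\alpha\|v\|_T^2+(\kappa-1)a\,\sigma(v)\le\mathcal E(v)+\sum_{s<t}T_s(a+v_s)^2.\tag{8}$$
The coefficients of the method no longer appear.

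Taking $v=b_t$ and $a=0$ gives
$$\alpha\|b_t\|_T^2\le D_t.\tag{9}$$
Taking $v=\beta b_t-h_t$ and $a=1$ gives, for every real $\beta$,
$$(\kappa-1)\beta\,\sigma(b_t)\le2\beta^2D_t+(\kappa+1)\Sigma_t .$$
Since $(\kappa+1)/(\kappa-1)^2\le3/\kappa$, the discriminant condition yields
$$c_t\,\sigma(b_t)\le5\Sigma_t/\sqrt\kappa.\tag{10}$$

### B.3 Record Minima of a Periodic Walk

Consider the walk that jumps from $s$ to $j$ with probability $\Lambda_{js}/\Pi_{ss}$, and otherwise dies. Its transitions are $q$-periodic, and its death probability is bounded below. Bounded solutions of its harmonic equations are therefore unique.

In particular, $b_t(s)$ is the probability that the walk from $s$ first enters $(-\infty,t]$ at $t$. Such a site is a record minimum, or descending ladder point [Fel71]. Call the residue of a site modulo $q$ its *type*.

**Lemma B.2.** *If $\sum_tc_tb_t(s)\le R$, then $R\ge1$ and $\sup_tc_tb_t(s)\ge(3R)^{-64^q}$.*

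*Proof.* **Step 1: growth of the Green function.** For $t\le s$, let $g^t\in\mathcal X$ vanish below $t$ and solve $\Pi^\top g^t=\mathbf 1_{\{s\}}$ on $[t,\infty)$. Let $g$ solve this equation on all of $\mathbb Z$. Set $G_t=g^t(s)$, $G=g(s)$ and $g^{s+1}=0$.

Coercivity gives $G_t\to G>0$ as $t\to-\infty$. The maximum principle gives $0\le g^t\le G_t$ and $0\le g\le G$. Up to the factor $\Pi_{ss}$, $g^t(j)$ is the expected number of visits to $s$ before the walk from $j$ goes below $t$.

By uniqueness, $g^t-g^{t+1}=g^t(t)\,b_t$. By (7),
$$D_t\,g^t(t)=\mathcal E(g^t,b_t^*)=b_t^*(s)\le h_t^*(s)=\mathcal E(g,h_t^*)\le G\Sigma_t .$$
So $z_t=G_t/G$ increases from $0$ to $1$ as $t$ decreases, and
$$z_t-z_{t+1}\le b_t(s)\min(z_t,c_t^2)\le c_tb_t(s)\sqrt{z_t}.\tag{11}$$
Summing gives $R\ge1$.

**Step 2: choice of scales.** Set $\delta_{2q}=1/(3R)$ and $\delta_k=\delta_{k+1}^8$, so that $\delta_0=(3R)^{-64^q}$. Suppose for contradiction that $c_tb_t(s)\le\delta_0$ for all $t$.

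Let $t_k$ be the largest $t$ with $z_t\ge\delta_k$. By (11), $z_{t_k}\le2\delta_k$. Define
$$F(j,t)=\sum_{i<t}c_i\,b_i(j),$$
the expected weight of the records below $t$ of the walk from $j$. Again by (11),
$$F(s,t_k)-F(s,t_{k+1})\ge\frac{z_{t_{k+1}}-z_{t_k}}{\sqrt{z_{t_{k+1}}}}\ge\tfrac12\sqrt{\delta_{k+1}}.\tag{12}$$

Let $I_k$ be the set of types containing a site $j\ge t_k$ from which the walk hits $s$, before going below $t_k$, with probability at least $1-\delta_k$. These sets are nonempty and increase with $k$. There are only $q$ types, so $I_k=I_{k+2}$ for some $k\le2q-2$. Fix this $k$.

**Step 3: renewal.** Start the walk at $s$, and let $Y$ be its first site below $t_{k+1}$. Consider the event that $Y$ exists and the walk then returns to $s$, without ever going below $t_{k+2}$ before that return. By the strong Markov property, its probability $P$ satisfies $G_{t_{k+2}}=G_{t_{k+1}}+PG_{t_{k+2}}$. Hence
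$$1-P\le2\delta_{k+1}/\delta_{k+2}.$$

If $Y$ does not exist, or its type is outside $I_{k+2}$, that event fails with conditional probability at least $\delta_{k+2}$. So $Y$ exists and has its type in $I_{k+2}=I_k$ with probability at least
$$1-2\delta_{k+1}/\delta_{k+2}^2=1-2\delta_{k+1}^{3/4}.$$

In that case, let $j\ge t_k$ be a site of the same type as $Y$ that witnesses membership in $I_k$. Periodicity and the strong Markov property give
$$F(Y,t_{k+1})\ge F(Y,Y)=F(j,j)\ge F(j,t_k)\ge(1-\delta_k)F(s,t_k).$$
Taking expectations, $F(s,t_{k+1})\ge(1-3\delta_{k+1}^{3/4})F(s,t_k)$. With (12), this gives $\frac12\sqrt{\delta_{k+1}}\le3R\,\delta_{k+1}^{3/4}$, that is, $\delta_{k+1}^{1/4}\ge1/(6R)$. But $\delta_{k+1}^{1/4}\le(3R)^{-2}<1/(6R)$, a contradiction. ∎

### B.4 End of the Proof

Choose the origin of time where $r^{2t}\Sigma_t$ is largest. Then
$$N:=\sum_{t\le0}\Sigma_t/\Sigma_0\le2/\rho .$$
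By (7), $\pi=\Pi h_0^*/\Sigma_0$ is a probability distribution on $(-\infty,0]$. Every $0$-harmonic $v$ satisfies $\sigma(v)=\mathcal E(v,h_0^*)=\Sigma_0\,\mathbb E_\pi v$.

Put $R=20/(\rho\sqrt\kappa)$. By (10),
$$\mathbb E_\pi\sum_{t\le0}c_tb_t\le5N/\sqrt\kappa\le R/2 .$$
By Markov's inequality, Lemma B.2 applies on a set of $\pi$-probability at least $1/2$. Thus $R\ge1$, and the sequence
$$y_s=\Big(\sum_{t\le0}c_t^2\,b_t(s)^2\Big)^{1/2}\quad\text{satisfies}\quad\mathbb E_\pi y\ge\tfrac12(3R)^{-64^q}.\tag{13}$$

Coercivity and $\sum_{t\le0}c_t^2D_t=N\Sigma_0$ show that $y\in\mathcal X$. By (9), $\alpha\|y\|_T^2\le N\Sigma_0$. Cauchy–Schwarz on the off-diagonal terms gives
$$y_s(\Pi^\top y)_s\le\sum_{t\le0}c_t^2\,b_t(s)\,(\Pi^\top b_t)_s=\Sigma_s\mathbf 1_{s\le0}.$$
It follows that $\Pi^\top y\le0$ on $(0,\infty)$; where $y_s=0$, this is automatic. By the maximum principle, the $0$-harmonic extension $\bar y$ of $y|_{(-\infty,0]}$ satisfies $\bar y\ge y$. Consequently
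$$\mathcal E(\bar y)=\sum_{s\le0}y_s(\Pi^\top\bar y)_s\le\sum_{s\le0}y_s(\Pi^\top y)_s\le N\Sigma_0 .$$

Apply (8) with $t=0$, $a=1$ and $v=\beta\bar y-h_0$. For every real $\beta$,
$$(\kappa-1)\beta\,\mathbb E_\pi y\le\kappa+1+3\beta^2N/\alpha .$$
The discriminant condition gives $\alpha\kappa(\mathbb E_\pi y)^2\le36N$. With (13) and $N\le R\sqrt\kappa/10$, we conclude that
$$\alpha\sqrt\kappa\le15R\,(3R)^{2\cdot64^q}\le(3R)^{3\cdot64^q}.$$
Since $3R=60/(\rho\sqrt\kappa)\ge1$, Theorem 5.2 follows. ∎

## C Limitations

**Scope of the lower bound.** Theorem 5.2 concerns dimension-free guarantees that hold from every initial state. It does not cover adaptive coefficients, or Byzantine algorithms that use more information than the aggregated gradient.

**Above the threshold.** The theorem locates the threshold, but we do not claim that the exponent $\epsilon_q$ or the upper bound $\alpha\chi$ is sharp beyond it.

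**Practice.** Numerical constants are not optimized, and we report no experiments.
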